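# Minimal Fairness Metrics in Polynomial Time: Auditing Black-Box Models with Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeom and Fredrikson proposed to judge a model by the smallest metric under which it is individually fair. They found this metric for linear regression, but for neural networks even the Lipschitz constant is NP-hard to compute. We show that the problem becomes tractable once a small fraction of the population may be set aside. Given black-box access to a model and samples from an unknown log-concave population, our algorithm finds a weighted $L^p$ metric in polynomial time. Up to arbitrarily small slack, the model is fair under this metric on *every* pair from a set containing a $1-\epsilon$ fraction of the population, and no weight can be lowered. For ReLU networks of any depth, no additive slack is needed. The main tool is an audit, valid for every norm, that returns an unfairly treated pair. It uses $\tilde O(d)$ queries when $1\le p\le2$, which we show is nearly optimal for $p=2$.

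## 1 Introduction

Individual fairness [Dwork et al., 2012] is a Lipschitz condition on a model, and the main obstacle to using it is the choice of the metric. Yeom and Fredrikson [2020] suggested computing a *minimal* metric from the model, so that people can debate whether that metric is acceptable. They did so for linear regression. For deep networks, they instead changed the model by randomized smoothing to fit a metric chosen in advance. This leaves open whether the proposal can be carried out for the deployed model itself.

A small pocket of the input space can determine the minimal metric, so we allow an $\epsilon$ fraction of the individuals to be excluded. All pairs of the remaining individuals must still be treated fairly. It is not obvious that this can be checked efficiently. Each individual might be mistreated relative to only an exponentially small fraction of its neighbors, and the segments joining these pairs might cross regions that sampling never reaches.

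In Section 4, we show that violations can be matched so that the segments between them never become more concentrated than the population. In Section 5, we combine this fact with randomized smoothing to find a violation efficiently. Smoothing serves only as a measuring device. The conclusions concern the original model, which need not even be continuous.

Section 6 contains the main result, Theorem 9, which computes a nearly minimal weighted $L^p$ metric of nearly least total weight. The running time is logarithmic in the crude bound on the weights, so it remains polynomial for deep networks. The output is minimal even among metrics that may ignore an inverse-polynomial fraction of the population. Thus, it cannot be inflated by the model's behavior on implausible inputs. A version of the theorem also covers mixtures of clusters, including comparisons between different clusters.

Finally, Section 7 gives lower bounds in the dimension and in the number of classes.

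## 2 Related Work

Ilvento [2019] learns a fairness metric from human judgments, whereas we follow Yeom and Fredrikson [2020] in extracting it from the model. With a single unknown scale factor, this is the problem of computing a Lipschitz constant. For ReLU networks, that problem is NP-hard [Virmaux and Scaman, 2018] and hard to approximate [Jordan and Dimakis, 2020]. Relaxations [Fazlyab et al., 2019] give upper bounds that may be loose, and sampled gradients [Weng et al., 2018] can miss a thin, steep region that separates large groups.

Xue et al. [2020] and Maity et al. [2021] audit a model under a given metric by searching for harmful perturbations. In high dimension, the power of such a test depends on the success of a local search. Rothblum and Yona [2018] require fairness on most independently drawn pairs, which says little when such pairs are far apart.

The closest algorithms are the Lipschitz testers of Jha and Raskhodnikova [2011], Chakrabarty and Seshadhri [2013], Berman et al. [2014], and Chakrabarty et al. [2015]. They need no multiplicative slack, but they treat $L^1$-type metrics and product distributions, where one can work one coordinate at a time. By contrast, we allow every norm and correlated features, and we compute the metric.

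We borrow maximum-weight matchings of violations from this literature. Lemma 2 is a form of the displacement interpolation inequality [McCann, 1997; Cordero-Erausquin et al., 2001], which Santambrogio [2009] used to bound transport densities. Ferreira Pinto [2024] connected transport to monotonicity testing, and Ambrosio et al. [2018] used smoothing to show that Gaussian Sobolev functions are Lipschitz on large sets. Our gradient estimator is standard [Nesterov and Spokoiny, 2017]. Lemma 6 is in the spirit of computational concentration of measure [Etesami et al., 2020].

## 3 Background

Until Section 7, a *model* is a Borel function $h:\mathbb R^d\to[0,1]$ that gives the probability of the positive class. The total variation distance between two outputs is then $|h(x)-h(y)|$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $G$ for a standard Gaussian vector. The Gaussian smoothing of a bounded function $F$ and its gradient are
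$$F_\sigma(z)=\mathbb E\,F(z+\sigma G),\qquad \nabla F_\sigma(z)=\sigma^{-1}\,\mathbb E[F(z+\sigma G)\,G].\tag{1}$$
The parameters $\epsilon,\gamma,\tau,\delta$ lie in $(0,1/2]$. Queries, samples, and elementary operations on real numbers have unit cost.

**Definition 1 (Individual fairness).** A *violation* of a metric $D$ is a pair with $|h(x)-h(y)|>D(x,y)$. The model is *individually fair* under $D$ if there is no violation.

**Definition 2 (Minimal weighted $L^p$ metric).** Fix $p\in[1,\infty)$. For weights $w\ge0$, let $D_w(x,y)=(\sum_iw_i|x_i-y_i|^p)^{1/p}$. This metric is *minimal* if $h$ is individually fair under $D_w$ but under no $D_{w'}$ with $w'\le w$ and $w'\ne w$.

**Definition 3 (Fairness on a population).** Given a distribution $\mu$, the model is *$(\epsilon,\tau)$-fair* under $D$ if there is a Borel set $S$ with $\mu(S)\ge1-\epsilon$ such that
$$|h(x)-h(y)|\le D(x,y)+\tau\quad\text{for all }x,y\in S.$$
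When $\tau=0$, we say that it is *$\epsilon$-fair*.

By McShane's extension theorem, an $\epsilon$-fair model agrees on $S$ with a model that is individually fair on all of $\mathbb R^d$.

**Definition 4 (Populations).** A distribution is *convex* [Borell, 1975] if its density is $V^{-d}$ for a lower semicontinuous convex function $V:\mathbb R^d\to(0,\infty]$. A *$k$-cluster population* is a mixture $\sum_{i=1}^k\alpha_i\mu_i$, where $\mu_i$ is the law of $b_i+s_iZ$, $s_i>0$, and $Z$ has a convex distribution.

Convex distributions include all log-concave distributions, as well as heavy-tailed ones such as the multivariate Student distribution. Cluster populations include the Gaussian kernel density estimate of any dataset. Our algorithms are given $(\alpha_i,b_i,s_i)$ and samples of $Z$. When $k=1$, they therefore need only samples from $\mu$.

## 4 Routing Violations

For a finite measure $\pi$ on pairs $(x,y)$, let $|\pi|$ be its mass, and let $\pi_t$ be its image under $(x,y)\mapsto x_t=(1-t)x+ty$. In Theorem 1 and Lemma 2, $V:[0,1]\times\mathbb R^d\to(0,\infty]$ is lower semicontinuous and jointly convex. The measure $\mu_t$ has density $V(t,\cdot)^{-d}$ and is assumed to have mass at most one.

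**Theorem 1 (Routing).** *Let $h$ be a model and $\|\cdot\|$ a norm, and let*
$$U=\{(x,y):h(y)-h(x)>\|y-x\|+\tau\}.$$
*There are a measure $\pi$ concentrated on $U$ and Borel sets $A,B$ such that*

1. *$\pi_t\le\mu_t$ for every $t\in[0,1]$;*
2. *$U\cap(A\times B)=\emptyset$;*
3. *$\mu_0(A^c)\le|\pi|$ and $\mu_1(B^c)\le|\pi|$.*

The proof uses the following interpolation inequality.

**Lemma 2.** *Let $c:\mathbb R^d\to\mathbb R$ be smooth with positive definite Hessian. Suppose that $\pi$ has compact support and minimizes $\int c(y-x)\,d\pi$ among measures with its marginals. If $\pi_0\le\mu_0$ and $\pi_1\le\mu_1$, then $\pi_t\le\mu_t$ for all $t\in(0,1)$.*

*Proof.* By Kantorovich duality [Villani, 2009, Theorem 5.10], there is a continuous function $\psi$ on the support of $\pi_1$ such that, for $\pi$-almost every $(x,y)$, the point $y$ attains the minimum in
$$\varphi(x)=\min_{y'}\,[c(y'-x)-\psi(y')].$$
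The function $\varphi$ is locally semiconcave. Wherever it is differentiable, the minimizer is unique and equals $T(x)=x+(\nabla c)^{-1}(-\nabla\varphi(x))$. Since $\pi_0$ has a density, $\pi$ is concentrated on the graph of $T$.

By Alexandrov's theorem, $T$ is differentiable on a Borel set $\Omega$ of full Lebesgue measure, where
$$\nabla T=C^{-1}(C-\nabla^2\varphi),\qquad C=\nabla^2c(T(x)-x).$$
The function $c(T(x)-\cdot)-\varphi$ is minimized at $x$, so $C-\nabla^2\varphi$ is positive semidefinite. Hence the eigenvalues of $\nabla T$ are real and nonnegative. For $T_t=(1-t)\,\mathrm{id}+tT$, concavity of the geometric mean gives
$$(\det\nabla T_t)^{1/d}\ge1-t+t(\det\nabla T)^{1/d}.\tag{2}$$

Next, $T_t$ is injective on $\Omega$. Suppose that $T_t(x)=T_t(x')$, and let $v=T(x)-x$ and $v'=T(x')-x'$. Then $T(x')-x=tv+(1-t)v'$ and $T(x)-x'=(1-t)v+tv'$. The minimizing property of $T$ gives
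$$c(v)+c(v')\le c(tv+(1-t)v')+c((1-t)v+tv').$$
Strict convexity forces $v=v'$, and so $x=x'$.

We now use the area formula [Ambrosio et al., 2008, Section 5.5]. Let $f$ be the density of $\pi_0$. For Borel $E\subseteq\Omega$,
$$\int_Ef\le\pi_1(T(E))\le\mu_1(T(E))\le\int_EV(1,T(x))^{-d}\det\nabla T(x)\,dx.$$
Thus, almost everywhere on $\{f>0\}$, we have $f^{1/d}V(1,T(x))\le(\det\nabla T)^{1/d}$ as well as $f^{1/d}V(0,x)\le1$. Convexity of $V$ and (2) yield
$$f(x)\le V(t,T_t(x))^{-d}\det\nabla T_t(x).$$
For any Borel set $E$, we integrate this inequality over $\Omega\cap T_t^{-1}(E)$. Since $T_t$ is injective, the area formula gives $\pi_t(E)\le\mu_t(E)$. ∎

*Proof of Theorem 1.* The set $\Pi$ of measures with $\pi_0\le\mu_0$ and $\pi_1\le\mu_1$ is weakly compact. Define the gain
$$\Gamma(\pi)=\int\big(h(y)-h(x)-\|y-x\|-\tau\big)\,d\pi.$$
The terms involving $h$ are weakly continuous on $\Pi$, because $h$ can be approximated in $L^1(\mu_0+\mu_1)$ by bounded continuous functions. Therefore, $\Gamma$ is upper semicontinuous.

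By mollifying and adding a small quadratic, choose a smooth $c_n$ with positive definite Hessian that is within $1/n$ of $\|\cdot\|+\tau$ on $\{|v|\le2n\}$. Let $\pi^n$ maximize the gain with cost $c_n$ among the members of $\Pi$ supported on $\{|x|,|y|\le n\}$. The terms involving $h$ depend only on the marginals, so Lemma 2 applies to $\pi^n$. A subsequential weak limit $\pi$ then satisfies the first claim.

For any $\pi'\in\Pi$, comparison with the restriction of $\pi'$ to $U\cap\{|x|,|y|\le n\}$ gives
$$\liminf_n\Gamma(\pi^n)\ge\Gamma(\pi'|_U)\ge\Gamma(\pi').$$
Thus, $\pi$ maximizes $\Gamma$. We replace it by $\pi|_U$, which is still a maximizer.

Let $\mu'_i=\mu_i-\pi_i$ for $i=0,1$. Then $(\mu'_0\otimes\mu'_1)(U)=0$, since otherwise adding $(\mu'_0\otimes\mu'_1)|_U$ to $\pi$ would increase the gain within $\Pi$. Let $A$ consist of those $x$ for which $(x,h(x))$ lies in the support of the image of $\mu'_0$ under $x\mapsto(x,h(x))$. Define $B$ in the same way from $\mu'_1$.

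Membership in $U$ is an open condition on $(x,h(x),y,h(y))$. A pair in $U\cap(A\times B)$ would therefore give $U$ positive measure under $\mu'_0\otimes\mu'_1$, which proves the second claim. Finally, $\mu'_0(A^c)=0$, so $\mu_0(A^c)=\pi_0(A^c)\le|\pi|$, and likewise for $B$. ∎

We say that a distribution $\nu$ *carries* $\pi$ if each of $\pi_0$, $\pi_1$, and $\int_0^1\pi_t\,dt$ is at most $\nu$.

For a $k$-cluster population, the *bridge distribution* is sampled as follows. Choose $i$ with probability $\alpha_i$ and $j$ uniformly. Let $t$ be $0$, $1$, or uniform on $[0,1]$, with probability $1/3$ each. Output $(1-t)(b_i+s_iZ)+t(b_j+s_jZ)$. When $k=1$, this distribution is $\mu$ itself.

**Lemma 3.** *If $h$ is not $(\epsilon,\tau)$-fair under $\|\cdot\|$ on a $k$-cluster population, then the bridge distribution carries a measure on $U$ of mass at least $\epsilon/(6k)$.*

*Proof.* Let $Z$ have density $V_0^{-d}$. For each ordered pair $(i,j)$, let $(b(t),s(t))$ interpolate linearly from $(b_i,s_i)$ to $(b_j,s_j)$. The law of $b(t)+s(t)Z$ has density $V(t,\cdot)^{-d}$, where
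$$V(t,x)=s(t)\,V_0\big((x-b(t))/s(t)\big).$$
This is a perspective function composed with an affine map, so it is jointly convex. Theorem 1 gives $\pi^{ij}$, $A^{ij}$, and $B^{ij}$.

The law of $t$ is symmetric about $1/2$, so the bridge distribution carries $\pi=\frac1{6k}\sum_{i,j}(\alpha_i+\alpha_j)\pi^{ij}$. The set $S=\bigcup_i\bigcap_j(A^{ij}\cap B^{ji})$ contains no pair from $U$. Hence
$$\epsilon<\mu(S^c)\le\sum_{i,j}\alpha_i\big(|\pi^{ij}|+|\pi^{ji}|\big)=6k|\pi|.\qquad∎$$

## 5 Auditing by Randomized Smoothing

Let $D(x,y)=\|x-y\|$. We assume that we are given linear coordinates and a number $\kappa$ such that
$$\|v\|\le|v|\ \text{ for all }v,\qquad\mathbb E\|G\|_*^2\le\kappa.$$
Duality and Jensen's inequality, applied conditionally on one coordinate of $G$ in a suitable orthonormal basis, then give
$$|a|\le\|a\|_*\le\sqrt\kappa\,|a|,\qquad|v|\le\sqrt\kappa\,\|v\|,\qquad d\le\kappa.\tag{3}$$

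By John's theorem, every norm admits $\kappa=d^2$. A weighted $L^p$ norm with positive weights can be rescaled to $d^{-\max(0,1/p-1/2)}\|\cdot\|_p$. This gives $\kappa=O(d\log2d)$ for $p\le2$ and $\kappa=d^{2-2/p}$ for $p\ge2$, regardless of the weights.

An *audit* is an algorithm that either accepts or returns a violation consisting of two queried points. In particular, it always accepts an individually fair model.

**Theorem 4 (Audit).** *For every norm and every $k$-cluster population, there is an audit that uses*
$$\tilde O\!\left(\frac{k\,\kappa\,\log(1/\tau)}{\epsilon\,\gamma^2}\right)$$
*queries and samples. If $h$ is not $(\epsilon,\tau)$-fair under $(1+\gamma)D$, the audit returns a violation of $D$ with probability at least $1-\delta$.*

The notation $\tilde O$ hides powers of the logarithms of $1/\delta$ and of the displayed quantity. The audit runs in polynomial time if the norm can be evaluated efficiently. Every function that it queries is a 1-Lipschitz function of $h$, so a violation for that function is also a violation for $h$.

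### 5.1 Steep Gradients

We first turn a steep gradient of a smoothed function into a violation for the unsmoothed function.

**Lemma 5.** *Let $F$ take values in a known interval of length $\lambda\sigma$, and let $0<\theta\le\lambda\sqrt\kappa$. There is a procedure $\mathrm{Probe}(F,z,\sigma,\theta)$ that makes $O(\kappa\lambda^2/\theta^2)$ queries. If $\|\nabla F_\sigma(z)\|_*\ge1+\theta$, it finds a violation with probability at least $1/2$.*

*Proof.* After translating and rescaling, we have $z=0$, $\sigma=1$, and $0\le F\le\lambda$. Let $a=\nabla F_1(0)$ and $n=\lceil4096\,\kappa\lambda^2/\theta^2\rceil$. The procedure computes $\hat a=\frac1n\sum_iF(G_i)G_i$ from independent samples. By convex optimization, it finds $v$ with $\|v\|\le1$ and $\langle\hat a,v\rangle\ge\|\hat a\|_*-\theta/4$. It then queries $n$ fresh pairs $(G,G+rv)$, where $r=\theta/(2\lambda\kappa)$. We note for later use that $|rv|\le1$.

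Symmetrization and the contraction principle give
$$\mathbb E\|\hat a-a\|_*\le2\lambda\sqrt{\kappa/n}\le\theta/32.$$
With probability at least $3/4$, the error is thus at most $\theta/8$, and then $\langle a,v\rangle\ge1+\theta/2$.

The second derivative of $F_1$ along $v$ is bounded in absolute value by $\lambda|v|^2\,\mathbb E|g^2-1|\le\lambda\kappa$, where $g$ is standard normal. Therefore,
$$\mathbb E[F(G+rv)-F(G)]\ge r(1+\theta/2)-r^2\lambda\kappa/2=r(1+\theta/4).$$
The increment never exceeds $\lambda$, so it exceeds $r\ge\|rv\|$ with probability at least $r\theta/(4\lambda)=\theta^2/(8\kappa\lambda^2)$. All $n$ pairs fail with probability at most $e^{-128}$. ∎

### 5.2 Large Fluctuations

Probe is cheap when the function fluctuates by about $\sigma$ under the noise. A larger fluctuation need not itself be a violation, since two noisy points are about $\sigma\sqrt d$ apart. However, it can be traced to one.

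**Lemma 6.** *Let $L\ge10+\ln d$ and $\Lambda=24L$. Let $H$ be a Borel function, and let $X,X'$ be independent with law $N(z,\sigma^2I)$. There is a procedure $\mathrm{Descend}$ that, given $z,\sigma,X,X'$, makes $O(\kappa L^5)$ queries and satisfies*
$$\Pr\big[\,|H(X)-H(X')|>2\Lambda\sigma\text{ and no violation is found}\,\big]\le13e^{-L}.$$

*Proof.* Normalize to $z=0$ and $\sigma=1$. Let $c$ be the median of $O(L)$ fresh samples of $H(G)$. Except with probability $e^{-L}$, both $\Pr[H(G)\le c]$ and $\Pr[H(G)\ge c]$ are at least $1/3$. Fix such a $c$.

Let $F$ be $H-c$ or $c-H$, clipped to $[0,\Lambda]$, and let $Y$ be $X$ or $X'$. If $|H(X)-H(X')|>2\Lambda$, then $F(Y)=\Lambda$ for one of these four choices. The procedure tries all four. It suffices to show, for each choice, that the probability of having $F(Y)=\Lambda$ and finding nothing is at most $3e^{-L}$.

By sampling a Brownian bridge, we realize $Y$ as the endpoint $B_1$ of a standard Brownian motion. Let $t_0=1-1/(2d)$. The procedure has two steps.

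1. Compare $Y$ with $12\lceil L\rceil$ fresh points $Y'=B_{t_0}+G/\sqrt{2d}$.
2. Draw $\lceil L\Lambda^2\rceil$ independent times $t\in[0,t_0]$ with density $1/((1-t)\ln2d)$. For each, run $\mathrm{Probe}(F,B_t,\sqrt{1-t},1/\sqrt{1-t})$.

Each call to Probe has $\lambda/\theta=\Lambda$, which gives the query bound.

The martingale $M_t=F_{\sqrt{1-t}}(B_t)$ starts at $M_0\le2\Lambda/3$. Its quadratic variation is $\int|a_t|^2dt$, where $a_t=\nabla F_{\sqrt{1-t}}(B_t)$. Gaussian concentration and the exponential martingale inequality give
$$\Pr[\,|Y-B_{t_0}|\ge L\,]\le e^{-L},\qquad\Pr\Big[M_{t_0}-M_0\ge4L,\ \int_0^{t_0}|a_t|^2dt\le8L\Big]\le e^{-L}.$$
Fix a path outside these two events with $F(Y)=\Lambda$.

Suppose first that $M_{t_0}\le5\Lambda/6$. By Markov's inequality, with probability at least $1/11-e^{-L}\ge1/12$, a point $Y'$ satisfies both $F(Y')\le11\Lambda/12$ and $|Y'-B_{t_0}|<L$. In that case, $F(Y)-F(Y')\ge2L>\|Y-Y'\|$. Thus, the first step fails with probability at most $e^{-L}$.

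Otherwise, $M_{t_0}-M_0>\Lambda/6=4L$, so $\int_0^{t_0}|a_t|^2dt>8L$. For a random time $t$, the quantity $(1-t)|a_t|^2$ has mean at least $8$, and by (1) it is at most $\Lambda^2$. It is therefore at least $4$ with probability at least $4/\Lambda^2$. At such a time,
$$\|a_t\|_*\ge2/\sqrt{1-t}\ge1+1/\sqrt{1-t}.$$
By Lemma 5, the second step fails with probability at most $e^{-L}$. ∎

### 5.3 Combining the Scales

Consider a function $H:\mathbb R^d\to[0,P]$ and a distribution $\nu$. For a parameter $\zeta\in(0,1]$, which equals $1$ until Section 5.4, set
$$\sigma=\frac{\zeta\gamma P}{64\sqrt d},\qquad K=\frac{\sqrt\kappa\,P}{\sigma}\le\frac{64\kappa}{\zeta\gamma}.$$
Let $L\ge10+\ln(4dK/\gamma)$ and $\Lambda=24L$. A *round* consists of the following independent trials. Each trial uses a fresh $z\sim\nu$ and fresh points $X,X'\sim N(z,\sigma^2I)$.

- **(a)** In each of $\lceil1/\gamma\rceil$ trials, check whether $(z,X)$ is a violation.
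- **(b)** In each of $\lceil KL/\gamma\rceil$ trials, raise an *alarm* if $|H(X)-H(X')|>2\Lambda\sigma$.
- **(c)** For each $\theta=\gamma/4,\gamma/2,\gamma,\dots$ up to $4\Lambda\sqrt\kappa$, perform $\lceil\theta/\gamma\rceil$ trials of $\mathrm{Probe}(F,z,\sigma,\theta)$. Here $F$ is $H$ clipped to $[H(X')-2\Lambda\sigma,\,H(X')+2\Lambda\sigma]$.

A trial *succeeds* if it finds a violation or raises an alarm. By Lemma 5, a round uses $O(\kappa L^2/(\zeta\gamma^2))$ queries.

**Lemma 7.** *Suppose that $\nu$ carries a measure $\pi$ concentrated on pairs with*
$$|H(x)-H(y)|\ge\max\{P/4,\ (1+\gamma)\|x-y\|\}.$$
*Then a round has no success with probability at most $e^{-|\pi|/128}$.*

*Proof.* Let $f(z)$ and $q(z)$ be the success probabilities of one trial of (a) and (b), given $z$. With $F$ as in (c), let $\xi=\|\nabla F_\sigma(z)\|_*-1$ and $u(z)=\mathbb E_{X'}(\xi-\gamma/4)_+$. Since $\mathbb E\|\sigma G\|\le\gamma P/64$,
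$$|H(z)-H_\sigma(z)|\le\gamma P/64+Pf(z).\tag{4}$$

For an event $E$ and a standard normal $g$, we have $\mathbb E[|g|\mathbf 1_E]\le L\Pr[E]+e^{-L}$. We apply this in (1), in every direction, with $E=\{H(X)\ne F(X)\}$. Together with (3), it gives
$$\|\nabla H_\sigma(z)-\nabla F_\sigma(z)\|_*\le K\big(L\Pr[E\mid X']+e^{-L}\big).$$
Averaging over $X'$ and using $Ke^{-L}\le\gamma/4$, we obtain
$$\|\nabla H_\sigma(z)\|_*\le1+\gamma/2+u(z)+KLq(z).\tag{5}$$

Now take a pair as in the statement, and let $\Delta=|H(x)-H(y)|$. We have $\|x-y\|\le P$ and
$$(1+\gamma/2)\|x-y\|\le(1-\gamma/4)\Delta\le\Delta-\gamma P/16.$$
Applying (4) at the endpoints and (5) along the segment yields
$$\gamma/32\le f(x)+f(y)+\int_0^1(u+KLq)(x_t)\,dt.$$
Since $\nu$ carries $\pi$, integration gives
$$\gamma|\pi|/32\le\mathbb E_\nu[2f+u+KLq].$$

Because $\xi\le4\Lambda\sqrt\kappa$, we have $(\xi-\gamma/4)_+\le\sum_\theta2\theta\,\mathbf 1[\xi\ge\theta]$. By Lemma 5, the expected number of successes in (c) is therefore at least $\mathbb E_\nu u/(4\gamma)$. The expected number in the whole round is at least
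$$\gamma^{-1}\,\mathbb E_\nu[f+KLq+u/4]\ge|\pi|/128.$$
The claim follows because the trials are independent. ∎

*Proof of Theorem 4.* Let $J=\lceil\log_2(1/\tau)\rceil$. For $P\in\{2,1,\dots,2^{2-J}\}$ and $\omega\in\{0,P/2\}$, fold the output of the model by setting
$$H_{P,\omega}(x)=\operatorname{dist}(h(x)-\omega,\ 2P\mathbb Z)\in[0,P].$$
For each of these $2J$ functions, the audit runs $\lceil768k\ln(2/\delta)/\epsilon\rceil$ rounds with the bridge distribution. It stops at the first success, after running Descend if that success is an alarm. It accepts unless it has found a violation.

Suppose that $h$ is not $(\epsilon,\tau)$-fair under $(1+\gamma)D$. Lemma 3 gives a carried measure of mass at least $\epsilon/(6k)$ on pairs whose gap $\Delta=h(y)-h(x)$ exceeds $(1+\gamma)\|x-y\|+\tau$. For each such pair, some $P$ satisfies $P/4<\Delta\le P/2$. The interval $(h(x),h(y))$ contains at most one point of $(P/2)\mathbb Z$, so one choice of $\omega$ has no fold inside it. The corresponding $H_{P,\omega}$ preserves the gap.

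We can thus split the measure among the $2J$ functions so that each part satisfies the hypothesis of Lemma 7. Multiplying the resulting bounds, the probability of no success is at most $\delta/2$. A suitable $L=O(\log(k\kappa J/(\epsilon\gamma\zeta\delta)))$ makes the union bound of Lemma 6 over all trials of type (b) at most $\delta/2$ as well. The total number of queries is
$$O\!\left(\frac{kJ\kappa L^2\log(2/\delta)}{\epsilon\zeta\gamma^2}+\kappa L^5\right).\qquad∎$$

### 5.4 Staying Inside the Population

The audit above may return a violation between implausible inputs. For log-concave populations, we can prevent this at polynomial cost, with no dependence on the conditioning of $\mu$.

**Theorem 8 (Confined audit).** *Let $\mu$ have a log-concave density. There are an audit and a number $\epsilon'>0$ with the following properties. The number of queries and samples, as well as $1/\epsilon'$, is polynomial in $\kappa$, $1/\epsilon$, $1/\gamma$, $1/\delta$, and $\log(1/\tau)$.*

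1. *If $h$ is not $(\epsilon,\tau)$-fair under $(1+\gamma)D$, the audit returns a violation of $D$ with probability at least $1-\delta$.*
2. *For each Borel set $A$ with $\mu(A)\le\epsilon'$, the probability that any query lies in $A$ is at most $\delta$.*

*In particular, a model that is $\epsilon'$-fair under $D$ is accepted with probability at least $1-\delta$.*

*Proof.* Draw $n=\mathrm{poly}(d,1/\epsilon,1/\delta)$ samples and round their convex hull in polynomial time [Khachiyan, 1996]. After a translation, this gives a Euclidean norm $|\cdot|_0$ whose unit ball lies in the hull, while the hull lies in $E=\{|x|_0\le2d\}$. Ellipsoids have VC dimension $O(d^2)$, so $\mu(E)\ge1-\epsilon/4$ except with probability $\delta/4$.

Write the density of $Z\sim\mu$ as $\rho=V^{-d}$. Integrating $\sqrt{\rho(x)\rho(x_0)}\le\rho((x+x_0)/2)$ over $x$ and taking the supremum over $x_0$ gives $\mathbb E(V(Z)/\inf V)^{d/2}\le2^d$. Let $M=(8n/\delta)^2$. By Markov's inequality, except with probability $\delta/4$, we have $V\le M\inf V$ at every sample, and hence on the hull. We condition on both good events.

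Let $\beta=\epsilon/(16Md)$, and let $\nu$ be the law of $(1-\beta)Z$. For $|u|_0\le1$, convexity gives
$$V((1-\beta)z+\beta u)\le(1+2\beta M)(1-\beta)V(z).$$
Therefore,
$$\operatorname{law}\big((1-\beta)Z+\beta u\big)\le(1+2\beta M)^d\mu\le(1+\epsilon/4)\mu.\tag{6}$$

We run the audit of Theorem 4 with the distribution $\nu$, with $k=1$, and with $\epsilon/2$ and $\delta/2$ in place of $\epsilon$ and $\delta$. We take $\zeta=\beta/(2d\ln(e/\epsilon'))$. At scale $P$, we replace the norm and the Euclidean structure by
$$\|v\|'=\max\Big\{\|v\|,\ \frac{P|v|_0}{32d}\Big\},\qquad(|v|')^2=|v|^2+\Big(\frac{P|v|_0}{32d}\Big)^2.$$
Since $\|v\|'\le|v|'\le\sqrt{\kappa+1}\,\|v\|'$, we may use $d(\kappa+1)$ in place of $\kappa$. A violation of $\|\cdot\|'$ is also a violation of $D$.

For the first claim, apply Theorem 1 to the norm $(1+\gamma)\|\cdot\|$ with $\mu_t=\nu|_E$ for all $t$. Since $\nu(E)\ge\mu(E)$, its two sets have an intersection of $\nu$-measure at least $1-\epsilon/4-2|\pi|$. If $|\pi|\le\epsilon/8$, then (6) gives this intersection $\mu$-measure at least $1-\epsilon$, contrary to the assumption. Hence $|\pi|>\epsilon/8$. The pairs in $E\times E$ satisfy $(1+\gamma)P|x-y|_0/(32d)\le P/4$, so the hypothesis of Lemma 7 still holds for $\|\cdot\|'$. The proof of Theorem 4 now applies.

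For the second claim, imagine that the audit never stops early and runs Descend in every trial of type (b). This only adds queries, and we let $Q$ be their number. We have $|\sigma G|_0\le\zeta\sqrt d\,|G|'/2$, which by Gaussian concentration is at most $\beta$ except with probability $\epsilon'$. By (6), for $z\sim\nu$,
$$\Pr[z\in A]\le2\epsilon',\qquad\Pr[z+\sigma G\in A]\le3\epsilon'.$$

Every query has one of these two laws, except for the second point of a pair in Probe. This includes the queries in Descend, because $B_t+\sqrt{1-t}\,G$ is standard Gaussian. Given the past, the two points of a pair in Probe are Gaussians whose means differ by at most one standard deviation. Their likelihood ratio has second moment at most $e$. By Cauchy–Schwarz, the second point thus lies in $A$ with probability at most $\sqrt{3e\epsilon'}$.

The probability of any query in $A$ is therefore at most $3Q\sqrt{\epsilon'}$. Since $Q$ depends only polylogarithmically on $1/\epsilon'$, an inverse-polynomial $\epsilon'$ makes this at most $\delta/2$. ∎

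## 6 Minimal Distance Metric

Each violation of $D_w$ is a linear constraint on $w$, so an audit can guide a search over metrics. Below, $W$ is a crude upper bound on the weights, and $\eta\le W/2$ is the desired precision.

**Theorem 9 (Minimal metric).** *Fix $p\in[1,\infty)$, and let $\mu$ have a log-concave density. There are an algorithm and a number $\epsilon'>0$ such that the running time and $1/\epsilon'$ are polynomial in*
$$d,\quad1/\epsilon,\quad1/\gamma,\quad1/\delta,\quad\log(1/\tau),\quad\log(W/\eta),$$
*and the following holds. Call $w'\ge0$ admissible if $h$ is $\epsilon'$-fair under $D_{w'}$, and suppose that $[0,W]^d$ contains an admissible vector. Using only queries to $h$ and samples from $\mu$, with probability at least $1-\delta$ the algorithm outputs weights $w_i\ge\eta$ with three properties.*

1. ***Fairness.*** *The model is $(\epsilon,\tau)$-fair under $(1+\gamma)D_w$.*
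2. ***Minimality.*** *Every admissible $w'\le w$ satisfies $w'_i\ge w_i-\eta$ for all $i$.*
3. ***Least total weight.*** *Every admissible $w'\in[0,W]^d$ satisfies $\sum_iw_i\le\sum_iw'_i+3d\eta$.*

*The same holds for $k$-cluster populations, in time also polynomial in $k$, if admissibility means that $h$ is individually fair under $D_{w'}$.*

*Proof.* We make $O(d^2\log(dW/\eta))$ calls to the audit of Theorem 8, reducing its failure probability accordingly. Its cost and its value of $\epsilon'$ can be taken to be independent of the weights.

Fix an admissible $w^\star\in[0,W]^d$ whose total weight is within $d\eta$ of the infimum over such vectors. Let $S^\star$ be its set from Definition 3. By a union bound, with probability at least $1-\delta$, every accepted vector has the first property, no admissible vector is rejected, and every query lies in $S^\star$. We assume that these events occur.

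The first phase runs the ellipsoid method [Grötschel et al., 1988], starting from the smallest ball containing $[\eta,W+2\eta]^d$. If the center $w$ lies outside this box, we cut by a face of the box. Otherwise, we audit $D_w$.

- If the audit returns $(x,y)$, we keep the halfspace $\{w':\sum_iw'_i|x_i-y_i|^p\ge|h(x)-h(y)|^p\}$, which excludes $w$.
- If the audit accepts, we record $w$ and keep the halfspace $\{w':\sum_iw'_i\le\sum_iw_i\}$.

Because $x,y\in S^\star$, only a cut that follows an acceptance can remove a point of the cube $w^\star+[\eta,2\eta]^d$. After $O(d^2\log(dW/\eta))$ steps, the ellipsoid has volume less than $\eta^d$, so some such point has been removed. Hence the recorded vector of least total weight satisfies $\sum_iw_i\le\sum_iw_i^\star+2d\eta$, which gives the third property.

The second phase lowers the coordinates of this vector one at a time. For coordinate $i$, we first audit the value $\eta$ and keep it if it is accepted. Otherwise, we bisect between a rejected value and an accepted value until they differ by at most $\eta$, and we keep the accepted one. The final vector has been accepted, and its total weight has not increased. Thus, it has the first and third properties.

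Finally, suppose that $w'\le w$ and $w'_i<w_i-\eta$. Then $w_i>\eta$, so some vector was rejected while we processed coordinate $i$. The last such vector dominates $w'$ and is not admissible. Therefore, $w'$ is not admissible either. ∎

The last violation found for each coordinate is a checkable certificate. These at most $d$ pairs prove, with no assumption on the population, that lowering any weight by more than $\eta$ gives a metric under which $h$ is not individually fair.

### 6.1 Neural Networks

For a ReLU network, the product of the layer norms supplies a valid $W$ whose logarithm is polynomial in the description length. Because the cost is also logarithmic in $1/\tau$, we can remove the additive slack entirely.

**Theorem 10.** *Suppose that $h$ is a ReLU network of any depth with $N$ units. Suppose also that $\mu$ has density at most $R^d$ and that $\mu(|x|\le R)\ge1-\epsilon/3$, where $R\ge2$. Then Theorem 9 holds with $\tau=0$, where $N+\log R+|\log\eta|$ replaces $\log(1/\tau)$ in the bounds.*

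*Proof.* Define
$$r=\frac{\epsilon}{12N2^NR^d(2R)^{d-1}},\qquad c=\frac{\eta^{1/p}}{\sqrt d},\qquad\tau=\frac{\gamma cr}{3}.$$
We apply Theorem 9 with $\epsilon/3$, $\gamma/3$, and this $\tau$. Let $\|\cdot\|$ be the norm that induces $(1+\gamma/3)D_w$, so that $\|v\|\ge c|v|$. Let $S$ be the set given by the first property.

Each activation pattern makes every pre-activation an affine function. The nonconstant ones vanish on at most $N2^N$ hyperplanes. By induction through the layers, the pattern is constant on any ball that avoids these hyperplanes.

We delete from $S$ the points with $|x|>R$, losing mass at most $\epsilon/3$. We then delete the points within distance $r$ of a hyperplane, losing at most $N2^N\cdot2rR^d(2R)^{d-1}=\epsilon/6$.

Last, we delete the points whose pattern gives $h$ a slope $a$ with $\|a\|_*>1+\gamma/3$. For such a pattern, choose $v$ with $\langle a,v\rangle>(1+\gamma/3)\|v\|$. Two points of $S$ that have this pattern and lie on a line parallel to $v$ satisfy $(\gamma/3)\|x-y\|\le\tau$, so $|x-y|\le r$. By Fubini's theorem, this deletion loses at most $2^NrR^d(2R)^{d-1}\le\epsilon/12$.

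The remaining set has mass at least $1-\epsilon$. If two of its points satisfy $|x-y|<r$, they share a pattern whose slope has dual norm at most $1+\gamma/3$. Otherwise, $\tau\le(\gamma/3)\|x-y\|$. In both cases,
$$|h(x)-h(y)|\le(1+\gamma/3)\|x-y\|\le(1+\gamma)D_w(x,y).\qquad∎$$

## 7 Lower Bounds

For the $L^2$ metric and constant accuracy parameters, Theorem 4 uses $\tilde O(d)$ queries. This is optimal up to logarithmic factors.

**Theorem 11.** *Let $D$ be the standard $L^2$ metric, $\mu=N(0,10^{-4}I)$, $\epsilon=1/4$, $\gamma=\delta=1/2$, and $\tau=10^{-3}$. Any audit with the guarantee of Theorem 4 makes at least $d/32$ queries.*

*Proof.* Let $h(x)$ be $1/2+\langle a,x\rangle$ clipped to $[0,1]$, where $a$ is uniform on the sphere of radius $4$. Translating $\mu$ by $v=10^{-3}a/4$ changes it by less than $0.05$ in total variation, and clipping occurs with probability less than $0.01$. Hence every set of mass $3/4$ contains unclipped points $x$ and $x+v$. Their gap is $4\cdot10^{-3}>(1+\gamma)|v|+\tau$, so the audit must find a violation with probability at least $1/2$.

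We may reveal $\langle a,x\rangle$ on each query. After $n$ queries, a violation among the queried points requires the projection of $a$ onto their span to have length greater than $1$. Given the previous answers, the orthogonal component of $a$ is uniform on a sphere. By induction, the expected squared length of the projection is at most $16n/d$. Markov's inequality then gives $16n/d\ge1/2$. ∎

We end with models that output a distribution over $m$ classes, compared in total variation.

**Theorem 12.** *Theorems 4, 8, and 9 hold for $m$ classes, with the costs and $1/\epsilon'$ multiplied by $2^{O(m)}$. Under the exponential time hypothesis, no audit with the guarantee of Theorem 4 runs in time $2^{o(m)}\mathrm{poly}(d,1/\gamma,\log(1/\tau))$, even for the $L^2$ metric, the uniform distribution on a cube, and $\epsilon=\delta=1/4$.*

*Proof.* The total variation distance is the largest difference between the probabilities of a set of classes. We therefore audit each of these $2^m$ scalar models with $\epsilon2^{-m}$ and $\delta2^{-m}$, and we intersect the resulting sets. The proof of Theorem 9 is unchanged.

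For the lower bound, we use the randomized form of the hypothesis [Impagliazzo et al., 2001]. It implies that maximum cut on $m$ vertices cannot be solved in time $2^{o(m)}$.

Let $B$ be the signed incidence matrix of a graph with $m$ vertices, $d$ edges, and maximum cut $C$. Let $\mu$ be uniform on $[-1,1]^d$, and let $\bar x$ denote $x$ clipped to this cube. Then $h(x)=\mathbf 1/m+B\bar x/m^2$ is a probability vector, and its Lipschitz constant is
$$\frac1{2m^2}\max_{|v|=1}\|Bv\|_1=\frac1{2m^2}\max_{s\in\{\pm1\}^m}|B^{\mathsf T}s|=\frac{\sqrt C}{m^2}.$$

For $1\le j\le d$, we audit the metric $\sqrt j\,|x-y|/m^2$. If $C\le j$, the model is individually fair. If $C>j$, let $v$ attain the first maximum. Every set of mass $3/4$ contains two points of the cube that differ by $v/(2d)$, since this translation changes $\mu$ by at most $1/4$ in total variation. With $\gamma=1/(6d)$, we have $\sqrt C-(1+\gamma)\sqrt j\ge1/(6\sqrt d)$, so the audit must reject when $\tau=1/(24d^2m^2)$. The audit thus decides maximum cut. ∎

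Three limitations remain. The populations must have the form given in Definition 4. The gap between $\epsilon$ and $\epsilon'$ is a large polynomial that we have not optimized. Finally, for $p>2$ we do not know whether a nearly linear number of queries suffices.
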